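# Active Classification of Markov Decision Processes from Right-or-Wrong Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In active classification, an agent probes an object for $H$ steps within a cost budget and then names its class. Each of the $M$ classes is an unknown Markov decision process (MDP) with $S$ states and $A$ actions. Ghosh and Topcu gave a PAC guarantee for this problem when the true class is disclosed after every training episode. The best rate known under that feedback is $\tilde O(MS^2A/\epsilon^2)$. We show that it is enough to tell the agent whether its answer was right. From this single bit, our algorithm comes within $\epsilon$ of the Bayes-optimal accuracy in
$$\tilde O\big(MSA(S+M)/\epsilon^2+H^2M^2S^2A/\epsilon\big)$$
episodes. A variant has leading term $\tilde O(HMS^2A/\epsilon^2)$, which is linear in $M$. We also prove that $\Omega(MS^2A/\epsilon^2)$ episodes are necessary even with labels. Hence, as $\epsilon\to0$, withholding the labels costs only logarithmic factors whenever $M\le S$ or the horizon is logarithmic.

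## 1. Introduction

Consider a technician who has to find out which of $M$ faults has stopped a machine. Her tests are noisy, cost money, and change the state of the machine. Eventually she commits to a diagnosis and replaces a part. If the machine runs again, she knows what the fault was. If it does not, it goes back to the manufacturer, and she learns only that she was wrong. A support agent that questions a customer and then proposes one remedy is in the same position.

Wu et al. (2019) model such tasks by a finite family of known MDPs. Ghosh & Topcu let the MDPs be unknown. Their main result (their Theorem 8) is that a learned policy comes within $\epsilon$ of the best accuracy attainable by sampling a class from the true posterior. They assume that the label of every training object is revealed, and they leave the polynomial number of episodes implicit.

The same feedback is studied for latent MDPs under the name *context in hindsight* (Kwon et al., 2021), and for POMDPs by Lee et al. (2023). The sharpest bound we know is the regret bound of Zhou et al. (2023). With a correct answer viewed as a terminal reward, it corresponds to $\tilde O(d/\epsilon^2)$ episodes, where $d=MS^2A$. These methods use the label to assign each observed transition to its class. They can be run with right-or-wrong feedback by guessing uniformly and keeping the lucky episodes, but this multiplies their cost by $M$.

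For *passive* classification, Erez et al. (2024) showed that this factor can be avoided as $\epsilon\to0$, and Erez et al. (2026) improved the dependence on the number of classes. In that setting the examples have a fixed distribution. In ours the agent generates them, and a new obstacle appears. An agent that guesses well receives many labels, but whether it receives one depends on the whole path. The transition frequencies in its successful episodes are therefore biased, and the bias depends on the unknown dynamics.

We overcome this obstacle and obtain the following bounds, shown without logarithmic factors.

| Method | Feedback | Episodes |
|---|---|---|
| Ghosh & Topcu | label | polynomial |
| Zhou et al. (2023) | label | $d/\epsilon^2$ |
| The same, with uniform guesses | one bit | $Md/\epsilon^2$ |
| **Theorem 8(a)** | one bit | $(1+M/S)\,d/\epsilon^2+H^2Md/\epsilon$ |
| **Theorem 8(b)** | one bit | $Hd/\epsilon^2+HMd^{3/2}/\epsilon$ |
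| Lower bound (Theorem 11) | either | $d/\epsilon^2$ |

The first bound improves the leading term of uniform guessing by a factor of order $\min\{M,S\}$. Both bounds compete with the Bayes-optimal accuracy, which is at least the benchmark of Ghosh & Topcu, and both respect the budget in every episode.

The main argument has two parts. First, we show that the selection bias is much cheaper to learn than the model. The model has about $MS^2A$ parameters, but the suitably normalized derivative of the bias has squared Hilbert–Schmidt norm only $\tilde O(MSA)$ (Lemma 5). We can afford to estimate the bias from uniform guesses and subtract it. Second, we show that the corrected estimates suffice to evaluate every history-dependent classifier.

Several ingredients come from earlier work. A uniform-guessing phase followed by a logarithmic design appears in Erez et al. (2024), and such designs go back to Kiefer & Wolfowitz (1960). Zhang et al. (2022) use a multiplicatively accurate reference model with rare transitions cut off. Our correction is in the style of doubly robust estimation (Dudík et al., 2011). The lower bound uses an idea of Zhou et al. (2023): the first states of an episode spell out information about the class.

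Our results concern the number of episodes, and we make no claim of computational efficiency. The $1/\epsilon$ terms are polynomial in $H$. When $M>S$, a factor $\min\{M/S,H\}$ remains between our leading terms and the lower bound.

## 2. Notation and Problem Definition

We write $[n]=\{1,\dots,n\}$, $h=H+1$, $d=MS^2A$, and $\ell=\ln(8MSAH/(\epsilon\delta))$ for $\epsilon,\delta\in(0,1)$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides powers of $\ell$.

The $M$ MDPs share known states, actions, an initial state, and nonnegative costs. Their transition functions $T_i^*$ and the prior $p^*$ are unknown. In each episode a hidden class $i\sim p^*$ is drawn. The agent takes $H$ actions in the $i$th MDP, observes the path $\tau$, and announces a class. **It is then told only whether the announcement equals $i$.**

A *policy* $\pi$ may be randomized and history-dependent. It never takes an action that would raise the total cost above the budget $D$. As in Ghosh & Topcu, a free *Halt* action is always available.

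We treat the draw of the class as step $0$. A *row* is either a triple $(i,s,a)$, whose $S$ *edges* correspond to the next states, or the root, whose $M$ edges correspond to the classes. We identify a row with its set of edges. The sets $\mathcal Z$ of rows and $\mathcal E$ of edges satisfy $|\mathcal Z|\le2MSA$ and $|\mathcal E|\le2d$. Let $T^*(e)$ be the probability of edge $e$ in its row. A *labelled path* $(i,\tau)$ is then a sequence of edges $e_0,\dots,e_H$ in rows $z_0,\dots,z_H$.

### Classification

A *strategy* $\alpha=(\pi,f)$ consists of a policy and a rule $f(i,\tau)\ge0$ with $\sum_if(i,\tau)\le1$. After path $\tau$, it announces $i$ with probability $f(i,\tau)$. With the remaining probability it announces anything and counts the episode as a failure. Let $\mathbb P^*,\mathbb E^*$ refer to labelled paths under the true model and the policy at hand. The accuracy of $\alpha$ and the optimal accuracy are
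$$J^*(\alpha)=\mathbb E^*[f],\qquad \mathrm{OPT}=\max_\alpha J^*(\alpha).$$

The benchmark $classify^*(\pi^*)$ of Ghosh & Topcu is this maximum with $f$ restricted to the true posterior. It is at most $\mathrm{OPT}$ and can be smaller. For two identical MDPs with prior $(3/4,1/4)$, the two values are $5/8$ and $3/4$.

We use four standard facts.

* **Observations.** A success reveals the labelled path. For any function $\phi$ of it, $\phi\cdot\mathbf 1\{\text{success}\}$ is observable, with mean $\mathbb E^*[f\phi]$ and second moment $\mathbb E^*[f\phi^2]$.
* **Uniform guesses.** To *collect a labelled path* with $\pi$, repeat $\pi$ with uniform announcements until one is right. This takes $M$ episodes on average and gives an exact sample from $\mathbb P^*$.
* **Convexity.** Let $\pi(\tau)$ be the product of the action probabilities along $\tau$. The vectors $(\pi(\tau),\pi(\tau)f(i,\tau))_{i,\tau}$ form a polytope (the sequence form; von Stengel, 1996). In every model, $\mathbb E[\phi]$ and $\mathbb E[f\phi]$ are linear on it.
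* **Median of means.** From $n\gtrsim\ln(1/\zeta)$ i.i.d. samples with second moment at most $\sigma^2$, the mean can be estimated with error $\lesssim\sigma\sqrt{\ln(1/\zeta)/n}$, except with probability $\zeta$ (Lugosi & Mendelson, 2019).

## 3. Active Learning and Sample Complexity

We first describe the algorithm and analyze the coarse model that it builds. We then show how to refine that model from successful episodes, and finally prove the main theorem.

### BITLEARN

The algorithm has a parameter $\eta\in(0,1/2]$ with $\ln(1/\eta)\lesssim\ell$. Let $\beta$ be a sufficiently large constant multiple of $\ell$, and then let $k_1$ be a sufficiently large constant multiple of $h|\mathcal E|\ell^2/\eta^2$.

1. **Reference model.** Repeat the following $k_1$ times. Let $n_e,n_z$ count the uses of edge $e$ and row $z$ in the labelled paths collected so far. For $e\in z$, set
$$T(e)=\frac{n_e+\beta}{n_z+\beta|z|},\qquad x_z=\frac{\beta|z|}{n_z+\beta|z|},\qquad w_e=4\sqrt{\frac{\beta}{n_e+\beta}}+2x_z .$$
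Call step $t$ *open* if $\sum_{t'<t}w_{e_{t'}}\le1/2$. Choose a policy maximizing $\Psi(\pi)=\mathbb E\sum_{t\text{ open}}x_{z_t}$, computed under $T$, and collect one labelled path with it. At the end, keep the $T,x,w$ of the iteration in which $\max_\pi\Psi(\pi)$ was smallest.

2. **Refinement.** Let $W=\sum_tw_{e_t}$ and $\gamma_j=2^{-j}$, and let $j^*$ be the first $j\ge1$ with $\gamma_j\le\eta$. Split the labelled paths with $W\le1/2$ into the bands
$$\Omega_j=\{\gamma_j/2<W\le\gamma_j\}\quad(j<j^*),\qquad\Omega_{j^*}=\{W\le\gamma_{j^*}\}.$$
For each $j$, use fresh episodes to build an estimate $\hat J_j(\pi,f)$ of $J^*(\pi,f\mathbf 1_{\Omega_j})$, by Lemma 9 or Lemma 10.

3. **Output.** Return a strategy maximizing $\hat J=\sum_j\hat J_j$.

From now on, $\mathbb P,\mathbb E,J$ refer to the reference model $T$, so the agent can compute them. Its relative error is $\Delta_e=T^*(e)/T(e)-1$. A row is *sampled* if $x_z\le1/2$. Note that $\ln(1/T(e))\lesssim\ell$, and that $w_e>1$ in every row that is not sampled.

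**Lemma 1.** *With probability at least $1-\delta/3$, we have $|\Delta_e|\le w_e\le5$ in all sampled rows, and every policy satisfies*
$$\mathbb E\min\{W^2,1/4\}\le\eta^2,\qquad\mathbb P^*(W>1/2)\le\eta^2. \tag{1}$$

*Proof.* Apply Bernstein's inequality to the successive outcomes of each row, with a union bound over edges and sample sizes up to $k_1h$. With probability at least $1-\delta/6$, we have $|n_zT^*(e)-n_e|\le\sqrt{\beta(n_e+\beta)}$ in all iterations. Thus $n_zT^*(e)/(n_e+\beta)=1+\vartheta$ with $|\vartheta|\le2\sqrt{\beta/(n_e+\beta)}$. In a sampled row, $\Delta_e=(\vartheta+x_z)/(1-x_z)$, which gives the first claim.

By Cauchy–Schwarz, $\min\{W^2,1/4\}\le h\sum_{t\text{ open}}w_{e_t}^2$. The definitions give $\sum_{e\in z}T(e)w_e^2\le40x_z$. Also $\sum_{e\in z}T^*(e)w_e^2\le240x_z$, because $T^*\le6T$ in sampled rows and $w_e^2\le36\le72x_z$ in the others. The likelihood ratio of the path before an open step lies in $[1/2,2]$. Hence both quantities in (1) are $\lesssim h\Psi(\pi)$.

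Since $w_e\ge2x_z$, we always have $\sum_{t\text{ open}}x_{z_t}\le5/4$. Therefore $\Psi(\pi)\le\frac52\mathbb E^*\xi$, where $\xi=\min\{1,\sum_tx_{z_t}\}$. Suppose that iteration $k$ starts with counts $n_{k,z}$, visits row $z$ exactly $\nu_{k,z}$ times, and realizes the value $\xi_k$. From $\min\{1,u\}\le2\ln(1+u)$ we get
$$\sum_k\xi_k\le\sum_z\beta|z|\sum_k\min\Big\{1,\frac{\nu_{k,z}}{n_{k,z}+\beta|z|}\Big\}\le2\beta|\mathcal E|\ln(1+k_1h).$$
By the martingale Chernoff bound, the conditional means of the $\xi_k$ sum to at most $2\sum_k\xi_k+2\ln(6/\delta)$, with probability at least $1-\delta/6$. So the chosen iteration has $\max_\pi\Psi(\pi)\lesssim|\mathcal E|\ell^2/k_1$, and (1) follows. □

We condition on this event and fix a level $\gamma\le1/2$. All means below are estimated by the median of means. Lemmas 2, 6, 9 and 10 are stated on the event that these estimates are accurate. We take the union bound in the proof of Theorem 8.

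A *$\gamma$-strategy* is a strategy whose rule vanishes on $\{W>\gamma\}$. Step $t$ is *retained* if $z_t$ is sampled and $\sum_{t'<t}w_{e_{t'}}\le\gamma$. Retention is determined before $e_t$ is drawn. The retained steps form an initial segment of the path, and all steps are retained when $W\le\gamma$. In particular, the rule of a $\gamma$-strategy is a function of the retained part. **In Lemmas 2 and 4–10, sums over steps run over retained steps only.**

Let $N_e$ be the number of retained uses of $e$, and define
$$F_e^\pi=\mathbb E N_e,\qquad R^\alpha_e=\mathbb E[fN_e],\qquad X_\theta=\sum_t\theta_{e_t},\qquad L=\prod_{t\text{ retained}}(1+\Delta_{e_t}).$$
A set of edges in place of $e$ denotes a sum. We write $T(e|b)=T(e)/T(b)$ for a subset $b$ of a row, and $\bar\theta_b=\sum_{e\in b}T(e|b)\theta_e$. Note that $F_e=F_zT(e)$ for $e\in z$.

A vector $\theta$ is *centered* if $\bar\theta_z=0$ for every row, as is the case for $\Delta$. Then $X_\theta$ is a sum of martingale differences, and $\mathbb EX_\theta^2=\sum_eF_e\theta_e^2$. For a linear functional $\Lambda$ on centered vectors, put
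$$\|\Lambda\|_\pi=\sup\Big\{\Lambda(\theta):\ \theta\text{ centered},\ \sum_eF^\pi_e\theta_e^2\le1\Big\}.$$
The next lemma linearizes the model and describes what uniform guesses provide.

**Lemma 2.**

*(i) For every function $\phi$ of the retained part, $\mathbb E^*\phi=\mathbb E[L\phi]$. Moreover $0\le L\le10$, and $|L-1-X_\Delta|\le\gamma^2$ on $\{W\le\gamma\}$.*

*(ii) For each policy $\pi$ there are numbers $\rho_z$ with $|\rho_z-1|\le2\gamma$ such that the centered vector $\tilde\Delta_e=\rho_z\Delta_e$ $(e\in z)$ has the following property. From $m\gtrsim\ell$ labelled paths collected with $\pi$, one can estimate $\Lambda(\tilde\Delta)$, for any given $\Lambda$, with error $\lesssim\|\Lambda\|_\pi\sqrt{\ell/m}$.*

*Proof.* (i) $L$ is the stopped likelihood ratio. Its last factor is at most $6$, and the others multiply to at most $e^{1/2}$. On $\{W\le\gamma\}$, expanding the product bounds the remainder by $e^W-1-W\le\gamma^2$.

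(ii) Let $\rho_z=\mathbb E^*N_z/F_z$, or $1$ if $F_z=0$. The likelihood ratio before a retained step lies in $[1-\gamma,e^\gamma]$, so $|\rho_z-1|\le2\gamma$. If $\|\Lambda\|_\pi$ is finite, write $\Lambda(\theta)=\sum_eF_eu_e\theta_e$ with $u$ centered and $\sum_eF_eu_e^2=\|\Lambda\|_\pi^2$. Then
$$\mathbb E^*X_u=\sum_z\rho_zF_z\sum_{e\in z}T(e)\Delta_eu_e=\Lambda(\tilde\Delta),\qquad\mathbb E^*X_u^2\le10\|\Lambda\|_\pi^2.$$
Apply the median of means to $X_u$. □

We now describe how successful episodes are used. Let $\mathcal E_1$ be the set of edges with $R_e^\alpha>0$ for some $\gamma$-strategy. These edges have $w_e\le\gamma$. While $\mathcal E_r$ is nonempty, round $r$ does the following.

**(a) Design.** Choose a $\gamma$-strategy $\alpha_r=(\pi,f)$ maximizing $\sum_{e\in\mathcal E_r}\ln R_e^\alpha$. Put
$$g=\tfrac12(f+1/M)\in[1/(2M),1],\qquad G_e=\mathbb E[gN_e].$$
First-order optimality and $G_e\ge R_e^{\alpha_r}/2$ give
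$$\sum_{e\in\mathcal E_r}R_e^\alpha/G_e\le2|\mathcal E_r|\quad\text{for every $\gamma$-strategy }\alpha. \tag{2}$$

**(b) Cells.** Partition $\mathcal E_r$ into *cells* according to the row, $\lfloor\log_2T(e)\rfloor$, and $\lfloor\log_2(G_e/F_e)\rfloor$. Each row has $O(\ell^2)$ cells. For $e,e'$ in a cell $c$,
$$\tfrac12T(e|c)G_c\le G_e\le2T(e|c)G_c,\qquad G_e\le4G_{e'}. \tag{3}$$

**(c) Bias functionals.** For $e\in c$, let $\theta_e^\circ=\theta_e-\bar\theta_c$, and define
$$y_t(e)=\mathbf 1\{e_t=e\}-T(e|c)\mathbf 1\{e_t\in c\},\qquad Y_e=\sum_ty_t(e),$$
$$\Lambda_e(\theta)=\mathbb E[gY_eX_\theta]-G_e\theta_e^\circ .$$
To first order, the observable quantity $\mathbb E^*[gY_e]-\mathbb E[gY_e]$ equals the signal $G_e\Delta^\circ_e$ plus the selection bias $\Lambda_e(\Delta)$. *Retire* the $\lceil|\mathcal E_r|/2\rceil$ edges with the smallest values of $\|\Lambda_e\|_\pi^2/G_e$. The others form $\mathcal E_{r+1}$.

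**(d) Sampling.** Play the strategy $(\pi,g)$ for $Mm$ episodes, and collect $m$ labelled paths with $\pi$.

There are $O(\ell)$ rounds. Their analysis needs two martingale inequalities, which are proved in the appendix. The first is a standard consequence of Fefferman's inequality (see Garsia, 1973).

**Lemma 3.** *Let $(\mathcal H_t)$ be a filtration of a finite probability space.*

*(i) If $a_t,s_t\ge0$ are adapted and $\mathbb E[\sum_{t'\ge t}a_{t'}^2\mid\mathcal H_t]\le B$ for all $t$, then $\mathbb E(\sum_ta_ts_t)^2\le8B\,\mathbb E\sum_ts_t^2$.*

*(ii) If $V_t\in[1/(2M),1]$ is a martingale, then $\mathbb E[\sum_{t'\ge t}(V_{t'+1}-V_{t'})^2/V_{t'}\mid\mathcal H_t]\le4\ln(2M)$.*

In Lemmas 4–6 we fix a round and reveal each step in three stages, $\mathcal A_t\subseteq\mathcal G_t\subseteq\mathcal F_t\subseteq\mathcal A_{t+1}$. The field $\mathcal A_t$ contains the earlier edges and the row $z_t$, and $\mathcal F_t$ adds $e_t$. The field $\mathcal G_t$ adds only the cell of $e_t$ if the step is retained and $e_t\in\mathcal E_r$. Otherwise it adds $e_t$ itself. Thus $\mathbb E[y_t(e)\mid\mathcal G_t]=0$.

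**Lemma 4.** *For all $u\in\mathbb R^{\mathcal E_r}$ and all $\mathcal G_t$-measurable $\chi_t\in\{0,1\}$,*
$$\mathbb E\Big[g\Big(\sum_t\chi_t\sum_eu_ey_t(e)\Big)^2\Big]\lesssim\ell\sum_eG_eu_e^2 .$$

*Proof.* Put $\xi_t=\sum_eu_ey_t(e)$. This equals $u^\circ_{e_t}$ if $e_t\in\mathcal E_r$, and $0$ otherwise. Let $\mathbb Q=g\mathbb P/\mathbb Eg$, and let $P_t,Q_t$ be the laws of $e_t$ given $\mathcal G_t$ under $\mathbb P,\mathbb Q$. Set
$$a_t^2=\mathrm{KL}(Q_t\|P_t),\qquad s_t^2=2(\mathbb E_{Q_t}\xi_t^2+\mathbb E_{P_t}\xi_t^2).$$
We have $\mathbb E_{P_t}\xi_t=0$ and $\sum(\sqrt{Q_t}-\sqrt{P_t})^2\le a_t^2$. Cauchy–Schwarz therefore gives $|\mathbb E_{Q_t}\xi_t|\le a_ts_t$.

Given $\mathcal G_t$, the density of $\mathbb Q$ with respect to $\mathbb P$ is at most $2M$. By the chain rule for KL divergence, $\mathbb E_{\mathbb Q}[\sum_{t'\ge t}a_{t'}^2\mid\mathcal G_t]\le\ln(2M)$.

Split $\sum_t\chi_t\xi_t$ into a $\mathbb Q$-martingale and its drift. Orthogonality bounds the former, and Lemma 3(i) bounds the latter. This gives $\mathbb E_{\mathbb Q}(\sum_t\chi_t\xi_t)^2\lesssim\ell\,\mathbb E_{\mathbb Q}\sum_ts_t^2$. Multiply by $\mathbb Eg$ and use (3):
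$$\mathbb E\Big[g\sum_ts_t^2\Big]=2\sum_c\sum_{e\in c}\big(G_e+G_cT(e|c)\big)(u_e^\circ)^2\le6\sum_cG_c\operatorname{Var}_{T(\cdot|c)}(u)\le12\sum_eG_eu_e^2.\qquad\square$$

The next lemma is the central estimate. Its left side has one term for each edge, while its right side counts only rows.

**Lemma 5.** $\displaystyle\sum_{e\in\mathcal E_r}\|\Lambda_e\|_\pi^2/G_e\lesssim\ell^3|\mathcal Z|$.

*Proof.* Write $V(\mathcal H)=\mathbb E[g\mid\mathcal H]$, and let $V_t(e)=\mathbb E[g\mid\mathcal A_t,e_t=e]$. Let $\theta$ be centered. On a retained step with $e_t\in\mathcal E_r$,
$$X_\theta=\mathbb E[X_\theta\mid\mathcal G_t]+\theta^\circ_{e_t}+\sum_{t'>t}\theta_{e_{t'}}.$$
Substitute this into $\mathbb E[gY_eX_\theta]=\mathbb E\sum_tgy_t(e)X_\theta$, and subtract $G_e\theta_e^\circ$ from the middle term. We obtain $\Lambda_e=\Lambda_e^{<}+\Lambda_e^{=}+\Lambda_e^{>}$, and we bound the three parts separately.

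*Earlier steps.* Let $\psi_t(e)=\mathbb E[gy_t(e)\mid\mathcal G_t]$. For $e\in c$, it equals $T(e|c)(V_t(e)-V(\mathcal G_t))$ if $e_t\in c$, and $0$ otherwise. Since $\psi_t(e)$ is $\mathcal G_t$-measurable,
$$\Lambda^<_e(\theta)=\mathbb E\Big[X_\theta\sum_t\psi_t(e)\Big],\qquad\text{so}\qquad\|\Lambda_e^<\|_\pi^2\le\mathbb E\Big(\sum_t\psi_t(e)\Big)^2 .$$
Put $\sigma_t^2=\operatorname{Var}(V(\mathcal F_t)\mid\mathcal G_t)$. When $e_t\in c$, this equals $\sum_{e\in c}\psi_t(e)^2/T(e|c)$. By (3) and the triangle inequality,
$$\sum_{e\in c}\frac{\|\Lambda_e^<\|_\pi^2}{G_e}\le\frac2{G_c}\,\mathbb E\Big(\sum_{t:\,e_t\in c}\sigma_t\Big)^2 .$$
Apply Lemma 3(i) with $a_t^2=\sigma_t^2/V(\mathcal G_t)$ and $s_t^2=V(\mathcal G_t)\mathbf 1\{e_t\in c\}$. Lemma 3(ii), for the filtration $\mathcal G_0\subseteq\mathcal F_0\subseteq\mathcal G_1\subseteq\cdots$, allows $B=4\ell$. Also $\mathbb E\sum_ts_t^2=G_c$. So each cell contributes at most $64\ell$.

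*The same step.* We have $\Lambda^=_e(\theta)=-T(e|c)\sum_{e'\in c}G_{e'}\theta^\circ_{e'}$. Now $G_{e'}\le F_{e'}$. Also $\sum_{e'\in c}F_{e'}(\theta_{e'}^\circ)^2\le\sum_{e'\in c}F_{e'}\theta_{e'}^2$, because $F$ is proportional to $T$ on $c$. Cauchy–Schwarz gives $\|\Lambda_e^=\|_\pi^2\le T(e|c)^2G_c$. By (3), each cell contributes at most $2$.

*Later steps.* For a row $z$, let $t_1<t_2<\cdots$ be its retained visits. Terms for visits that do not occur are taken to be zero. For $e'\in z$, put
$$Y_{e,k}=\sum_{t<t_k}y_t(e),\qquad\varphi_k(e')=V_{t_k}(e')-V(\mathcal A_{t_k}),\qquad\kappa(e,e')=\mathbb E\sum_kY_{e,k}\,\varphi_k(e').$$
Condition on $\mathcal A_{t_k}$ and use that $\theta$ is centered. This gives $\Lambda_e^>(\theta)=\sum_{e'}T(e')\kappa(e,e')\theta_{e'}$, and hence
$$\sum_e\frac{\|\Lambda^>_e\|_\pi^2}{G_e}\le\sum_{z:\,F_z>0}\frac1{F_z}\sum_{e'\in z}T(e')\sum_e\frac{\kappa(e,e')^2}{G_e}. \tag{4}$$

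Fix $e'\in z$ and a vector $u$ with $\sum_eG_eu_e^2\le1$, and let $U_k=\sum_eu_eY_{e,k}$. By Cauchy–Schwarz,
$$\Big(\sum_eu_e\kappa(e,e')\Big)^2\le\Big(\sum_{k\le h}\frac{\mathbb E[V(\mathcal A_{t_k})U_k^2]}k\Big)\cdot\mathbb E\sum_k\frac{k\,\varphi_k(e')^2}{V(\mathcal A_{t_k})}.$$
Lemma 4 with $\chi_t=\mathbf 1\{t<t_k\}$ gives $\mathbb E[V(\mathcal A_{t_k})U_k^2]=\mathbb E[gU_k^2]\lesssim\ell$. So the first factor is $\lesssim\ell^2$. The supremum of the left side over $u$ is the innermost sum in (4).

It remains to average the second factor over $e'$. Let $v_k=\operatorname{Var}(V(\mathcal F_{t_k})\mid\mathcal A_{t_k})/V(\mathcal A_{t_k})$. Lemma 3(ii), for the filtration $\mathcal A_0\subseteq\mathcal F_0\subseteq\mathcal A_1\subseteq\cdots$, gives
$$\sum_{e'\in z}T(e')\,\mathbb E\sum_k\frac{k\,\varphi_k(e')^2}{V(\mathcal A_{t_k})}=\mathbb E\sum_j\sum_{k\ge j}v_k\le4\ell\sum_j\mathbb P(N_z\ge j)=4\ell F_z .$$
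So each row contributes $O(\ell^3)$ to (4). Since there are $O(\ell^2|\mathcal Z|)$ cells, the lemma follows. □

We can now remove the selection bias. For an edge retired in the current round, let $\hat Y_e$ estimate $\mathbb E^*[gY_e]$ from the $Mm$ episodes. Let $\hat\Lambda_e$ estimate $\Lambda_e(\tilde\Delta)$ from the $m$ labelled paths. Set
$$\hat\theta_e=\big(\hat Y_e-\mathbb E[gY_e]-\hat\Lambda_e\big)/G_e .$$

**Lemma 6.** *Every edge retired in round $r$ satisfies*
$$|\hat\theta_e-\Delta_e^\circ|\lesssim\gamma^2+\ell^2\sqrt{\frac{1+M|\mathcal Z|/|\mathcal E_r|}{Mm\,G_e}} .$$

*Proof.* By Lemma 2(i) and the definition of $\Lambda_e$,
$$\mathbb E^*[gY_e]-\mathbb E[gY_e]-\Lambda_e(\tilde\Delta)-G_e\Delta_e^\circ=\mathbb E[gY_e(L-1-X_\Delta)]-\Lambda_e(\tilde\Delta-\Delta). \tag{5}$$
We show that both terms on the right are $O(\gamma^2G_e)$. We use $|\Delta_e^\circ|\le2\gamma$, $F_e/(2M)\le G_e$, and
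$$\tfrac12\mathbb E[f|Y_e|]\le G_e+T(e|c)G_c\le3G_e.$$

In the first term, the part $f/2$ of $g$ contributes at most $3\gamma^2G_e$ in absolute value, by Lemma 2(i). For the constant part, let $z$ be the row of $e$. Then $\mathbb E[Y_eL]=\rho_zF_e\Delta^\circ_e$, $\mathbb EY_e=0$, and $\mathbb E[Y_eX_\Delta]=F_e\Delta_e^\circ$. So this part contributes at most $|\rho_z-1|\,|\Delta^\circ_e|F_e/(2M)\le4\gamma^2G_e$.

For the second term, let $\theta=\tilde\Delta-\Delta$. Then $|X_\theta|\le2\gamma^2$ wherever $f>0$, and $|\theta^\circ_e|\le4\gamma^2$. Hence
$$\Lambda_e(\theta)=\tfrac12\mathbb E[fY_eX_\theta]+\big(F_e/(2M)-G_e\big)\theta_e^\circ=O(\gamma^2G_e).$$

Next we bound the sampling errors. Lemmas 2(i) and 4 give $\mathbb E^*[gY_e^2]\lesssim\ell G_e$, so $\hat Y_e$ has error $\lesssim\ell\sqrt{G_e/(Mm)}$. For a retired edge, $\|\Lambda_e\|_\pi^2/G_e$ is at most twice its average over $\mathcal E_r$. By Lemmas 5 and 2(ii), $\hat\Lambda_e$ has error $\lesssim\ell^2\sqrt{G_e|\mathcal Z|/(m|\mathcal E_r|)}$. Add these errors to (5) and divide by $G_e$. □

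The following lemma keeps the sampling errors from accumulating over the horizon.

**Lemma 7.** *Partition each row $z$ into sets $b$. For every $\gamma$-strategy $\alpha$, the counts $R=R^\alpha$ satisfy*
$$\sum_b\sum_{e\in b}\Big(\sqrt{R_e}-\sqrt{R_bT(e|b)}\Big)^2+\sum_z\sum_{b\subseteq z}\Big(\sqrt{R_b}-\sqrt{R_zT(b)}\Big)^2\le1 .$$

*Proof.* We may assume $J=J(\alpha)>0$. The measure $\mathbb Q=f\mathbb P/J$ has $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\ln(1/J)$. Apply the chain rule, and drop the nonnegative terms that come from the choice of actions. Then average over the visits to each row, using convexity of KL divergence. This yields
$$\sum_z\sum_{e\in z}R_e\ln\frac{R_e}{R_zT(e)}\le J\ln\frac1J\le1 .$$
The left side equals $\sum_eR_e\ln\frac{R_e}{R_bT(e|b)}+\sum_bR_b\ln\frac{R_b}{R_zT(b)}$. Each of these is a KL divergence between measures of equal mass, so it dominates the corresponding sum of squares. □

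We can now state the main theorem.

**Theorem 8.** *For every prior, family of MDPs, cost function and budget,* BITLEARN *uses only right-or-wrong feedback and returns a strategy $\hat\alpha$ such that, with probability at least $1-\delta$,*
$$J^*(\hat\alpha)\ \ge\ \mathrm{OPT}-\epsilon\ \ge\ classify^*(\pi^*)-\epsilon .$$
*Depending on the estimator used in Step 2, the number of episodes is*
$$\text{(a)}\quad\tilde O\Big(\frac{MSA(S+M)}{\epsilon^2}+\frac{H^2M^2S^2A}{\epsilon}\Big)\qquad\text{or}\qquad\text{(b)}\quad\tilde O\Big(\frac{HMS^2A}{\epsilon^2}+\frac{HM(MS^2A)^{3/2}}{\epsilon}\Big).$$
*On the same event, $|\hat J(\alpha)-J^*(\alpha)|\le\epsilon/2$ for all strategies $\alpha$ simultaneously.*

The last assertion implies the first, because $\hat\alpha$ maximizes $\hat J$. The two lemmas below prove it one band at a time, for (a) and (b) respectively.

**Lemma 9.** *Let $m\gtrsim\ell$. From $O(\ell Mm)$ episodes and $O(\ell m)$ collected labelled paths, one can estimate $J^*(\alpha)$ for all $\gamma$-strategies simultaneously, with error*
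$$\lesssim h\gamma^2J(\alpha)+\sqrt{\frac{\ell^5(|\mathcal E|+M|\mathcal Z|)}{Mm}} .$$

*Proof.* Run the rounds above. The edges retired from one cell in one round form a *block*. In each row, the edges outside $\mathcal E_1$ form one more block, on which every $R^\alpha$ vanishes. Each row has $O(\ell^3)$ blocks.

Discard the rows that no policy retains. Choose $\pi_0$ maximizing $\sum_z\ln F_z^\pi$ over the remaining rows. As in (2), $\sum_zF_z^\pi/F_z^{\pi_0}\le|\mathcal Z|$ for every $\pi$. Collect $m$ labelled paths with $\pi_0$, and let $\rho_z$ be the factors that Lemma 2(ii) gives for this policy. For a block $b\subseteq z$, the functional $\theta\mapsto\bar\theta_b$ has squared norm at most $1/F_b^{\pi_0}$. We therefore obtain estimates $\hat a_b$ with
$$|\hat a_b-\rho_z\bar\Delta_b|^2\lesssim\frac{\ell}{mF_z^{\pi_0}T(b)} . \tag{6}$$

For a $\gamma$-strategy $\alpha=(\pi,f)$ with counts $R=R^\alpha$, our estimate is
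$$J(\alpha)+\sum_z\sum_{b\subseteq z}\big(R_b-R_zT(b)\big)\hat a_b+\sum_{b\subseteq\mathcal E_1}\sum_{e\in b}\big(R_e-R_bT(e|b)\big)\hat\theta_e . \tag{7}$$
Lemma 2(i) gives $J^*(\alpha)=J(\alpha)+\sum_eR_e\Delta_e+O(\gamma^2J(\alpha))$. Moreover,
$$\sum_eR_e\Delta_e=\sum_bR_b\bar\Delta_b+\sum_{b\subseteq\mathcal E_1}\sum_{e\in b}\big(R_e-R_bT(e|b)\big)\Delta_e^\circ .$$
Here $\Delta^\circ_e$ refers to the round in which $e$ retired. It may replace $\Delta_e$ because $\Delta_e-\Delta^\circ_e$ is constant on each block, and the coefficients sum to zero there.

We have $\sum_bR_b=hJ(\alpha)$, and $|\bar\Delta_b|\le\gamma$ whenever $R_b>0$. So replacing $\bar\Delta_b$ by $\rho_z\bar\Delta_b$ changes the first sum by at most $2h\gamma^2J(\alpha)$. We may then replace $R_b$ by $R_b-R_zT(b)$, since $\Delta$ is centered.

It remains to bound the effect of the errors in $\hat a_b$ and $\hat\theta_e$. We combine Lemma 7 with the following form of Cauchy–Schwarz, valid for nonnegative $p,q$:
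$$\Big(\sum|p-q|\,|\mathrm{err}|\Big)^2\le2\sum(\sqrt p-\sqrt q)^2\cdot\sum(p+q)\,\mathrm{err}^2 .$$

For $\hat a_b$, both $R_b$ and $R_zT(b)$ are at most $F_z^\pi T(b)$. By (6), the squared effect is
$$\lesssim\frac\ell m\sum_z\sum_{b\subseteq z}\frac{F_z^\pi}{F_z^{\pi_0}}\lesssim\frac{\ell^4|\mathcal Z|}m .$$

For $\hat\theta_e$, the term $\gamma^2$ in Lemma 6 has effect $\lesssim h\gamma^2J(\alpha)$. For the other term, (3) and (2) give
$$\sum_{e\text{ retired in round }r}\frac{R_e+R_bT(e|b)}{G_e}\le5\sum_{e\in\mathcal E_r}\frac{R_e}{G_e}\le10|\mathcal E_r|,$$
where $b$ is the block of $e$. Its squared effect is therefore
$$\lesssim\sum_r\frac{\ell^4(|\mathcal E_r|+M|\mathcal Z|)}{Mm}\lesssim\frac{\ell^5(|\mathcal E|+M|\mathcal Z|)}{Mm}.$$
The estimates $\hat a_b,\hat\theta_e$ do not depend on $\alpha$, so the bound holds for all $\gamma$-strategies at once. □

When there are many classes, we can instead estimate the error of each path by linear regression.

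**Lemma 10.** *Let $\Omega\subseteq\{W\le\gamma\}$ and $\mu=\max_\pi\mathbb P(\Omega)$. From $n\gtrsim h\ell$ episodes, one can estimate $J^*(\alpha)$ simultaneously for all strategies whose rule vanishes outside $\Omega$, with error*
$$\lesssim\sqrt{h\ell|\mathcal E|/n}+\gamma^2\mu\sqrt{|\mathcal E|}.$$

*Proof.* Let $N=(N_e)_e$ and $\Sigma_\alpha=\mathbb E[fNN^\top]$. Work in the span of the count vectors of those paths in $\Omega$ that respect the budget. Among the strategies in the statement, choose $(\pi_0,f_0)$ maximizing $\ln\det\Sigma_\alpha$, and call its matrix $\Sigma$. First-order optimality gives $\operatorname{tr}(\Sigma^{-1}\Sigma_\alpha)\le|\mathcal E|$ for all such $\alpha$.

Play $(\pi_0,f_0)$ for $n$ episodes. For each count vector $\nu$, put $\|\nu\|^2=\nu^\top\Sigma^{-1}\nu$ and consider the statistic
$$\nu^\top\Sigma^{-1}\big(N\mathbf 1\{\text{success}\}-\mathbb E[f_0N]\big).$$
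By Lemma 2(i), its variance is at most $10\|\nu\|^2$. Since $X_\Delta=N^\top\Delta$, its mean is
$$\nu^\top\Delta+\mathbb E\big[f_0\,\nu^\top\Sigma^{-1}N\,(L-1-X_\Delta)\big].$$
By Cauchy–Schwarz, the last term has absolute value at most $\gamma^2\sqrt\mu\,\|\nu\|$.

There are at most $M(SA)^H\le e^{h\ell}$ count vectors. The median of means, with $\ln(1/\zeta)$ of order $h\ell$, gives estimates satisfying
$$|\hat X(\nu)-\nu^\top\Delta|\lesssim\|\nu\|\big(\sqrt{h\ell/n}+\gamma^2\sqrt\mu\big)\quad\text{for all }\nu.$$
Estimate $J^*(\pi,f)$ by $\mathbb E[f(1+\hat X(N))]$. The claim follows from Lemma 2(i) and
$$\mathbb E[f\|N\|]\le\sqrt{J(\alpha)\operatorname{tr}(\Sigma^{-1}\Sigma_\alpha)}\le\sqrt{\mu|\mathcal E|}.\qquad\square$$

*Proof of Theorem 8.* There are $j^*\lesssim\ell$ bands. By (1) and the definition of the bands, every policy satisfies
$$\sum_j\gamma_j^2\,\mathbb P(\Omega_j)\le4\eta^2+\gamma_{j^*}^2\le5\eta^2 .$$
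Also by (1), the paths outside all bands contribute at most $\eta^2$ to $J^*(\alpha)$.

For (a), apply Lemma 9 at level $\gamma_j$ to $(\pi,f\mathbf 1_{\Omega_j})$ and sum over $j$:
$$|\hat J(\alpha)-J^*(\alpha)|\lesssim h\eta^2+\sqrt{\frac{\ell^7(|\mathcal E|+M|\mathcal Z|)}{Mm}} .$$
Take $\eta^2$ to be a small multiple of $\epsilon/h$, and $Mm$ a large multiple of $\ell^7(|\mathcal E|+M|\mathcal Z|)/\epsilon^2$. The error is then at most $\epsilon/2$. The expected number of episodes is $O(Mk_1+\ell^2Mm)$, which is bound (a).

For (b), Lemma 10 gives
$$|\hat J(\alpha)-J^*(\alpha)|\lesssim\ell\sqrt{h\ell|\mathcal E|/n}+\ell\eta^2\sqrt{|\mathcal E|}.$$
Take $\eta^2$ to be a small multiple of $\epsilon/(\ell\sqrt{|\mathcal E|})$, and $n$ a large multiple of $h\ell^3|\mathcal E|/\epsilon^2$. The expected number of episodes is $O(Mk_1+\ell n)$, which is bound (b).

Finally, we add up the failure probabilities. Lemma 1 fails with probability at most $\delta/3$. Variant (a) estimates $O(\ell|\mathcal E|)$ means, so $\ln(1/\zeta)=O(\ell)$ makes all of them accurate except with probability $\delta/3$. For variant (b), the choice of $\zeta$ in Lemma 10 does the same. Each uniform guess succeeds independently with probability $1/M$. By a Chernoff bound, stopping the algorithm at a constant multiple of its expected number of episodes adds failure probability at most $\delta/3$. □

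The term $MS^2A/\epsilon^2$ cannot be improved, even with labels and against the weaker benchmark. The proof is in the appendix.

**Theorem 11.** *Let $M\ge4$, $A\ge3$, $\min\{S,H\}\ge C\ln(MA)$ for a sufficiently large constant $C$, $\epsilon\le1/(32A)$, and $\delta\le1/8$. There are costs and a budget for which the following holds. Suppose that a learner sees the label after each of $K$ episodes and, on every instance, achieves $J^*(\hat\alpha)\ge classify^*(\pi^*)-\epsilon$ with probability at least $1-\delta$. Then $K=\Omega(MS^2A/\epsilon^2)$.*

In this range, if also $M\le S$ and $\epsilon\le1/(MH^2)$, the sample complexity of active classification is $\tilde\Theta(MS^2A/\epsilon^2)$ under both kinds of feedback.

## References

Dudík, M., Langford, J., and Li, L. Doubly robust policy evaluation and learning. In *ICML*, 2011.

Erez, L., Cohen, A., Koren, T., Mansour, Y., and Moran, S. Fast rates for bandit PAC multiclass classification. arXiv:2406.12406, 2024.

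Erez, L., Chen, F., Cohen, A., Koren, T., Mansour, Y., Moran, S., and Rakhlin, A. The sample complexity of multiclass and sparse contextual bandits. arXiv:2605.29645, 2026.

Garsia, A. M. *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

Ghosh, A. and Topcu, U. Active learning and classification of Markov decision processes. Working paper.

Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

Kwon, J., Efroni, Y., Caramanis, C., and Mannor, S. RL for latent MDPs: Regret guarantees and a lower bound. In *NeurIPS*, 2021.

Lee, J. N., Agarwal, A., Dann, C., and Zhang, T. Learning in POMDPs is sample-efficient with hindsight observability. In *ICML*, 2023.

Lugosi, G. and Mendelson, S. Mean estimation and regression under heavy-tailed distributions: A survey. *Foundations of Computational Mathematics*, 19:1145–1190, 2019.

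Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

von Stengel, B. Efficient computation of behavior strategies. *Games and Economic Behavior*, 14:220–246, 1996.

Wu, B., Ahmadi, M., Bharadwaj, S., and Topcu, U. Cost-bounded active classification using partially observable Markov decision processes. In *ACC*, 2019.

Zhang, Z., Ji, X., and Du, S. S. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. In *COLT*, 2022.

Zhou, R., Wang, R., and Du, S. S. Horizon-free and variance-dependent reinforcement learning for latent Markov decision processes. In *ICML*, 2023.

## 4. Appendix

*Proof of Lemma 3.* (i) Let $n$ be the last index. For adapted $r_t\ge0$, put $Z_t=(\sum_{t'\le t}r_{t'}^2)^{1/2}$. Then $\sum_tr_t^2/Z_t\le2Z_n$, with $0/0=0$. Also
$$\mathbb E\sum_ta_t^2Z_t=\mathbb E\sum_t(Z_t-Z_{t-1})\sum_{t'\ge t}a_{t'}^2\le B\,\mathbb EZ_n .$$
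Cauchy–Schwarz gives $\mathbb E\sum_ta_tr_t\le\sqrt{2B}\,\mathbb EZ_n$. Now take $r_t=I_ts_t$, where $I_t=\sum_{t'\le t}a_{t'}s_{t'}$. Then
$$\mathbb EI_n^2\le2\,\mathbb E\sum_ta_tr_t\le\sqrt{8B}\;\mathbb E\Big[I_n\Big(\sum_ts_t^2\Big)^{1/2}\Big].$$
One more application of Cauchy–Schwarz proves (i).

(ii) Let $r=V_{t+1}/V_t-1$. Both $V_t$ and $|V_{t+1}-V_t|$ are at most $1$, so
$$(V_{t+1}-V_t)^2/V_t\le\min\{r^2,|r|\}\le4\big(r-\ln(1+r)\big).$$
On summing, the terms $r$ have conditional mean zero, and the terms $-\ln(1+r)$ telescope to at most $\ln(2M)$. □

*Proof of Theorem 11.* Let $k=\lfloor M/4\rfloor$, $n=\lfloor S/4\rfloor$, and $\kappa=32\epsilon$. Let $B$ be the largest power of two below $A$, and set $D=B$. Then $\kappa\le1/B\le1/2$. The prior is uniform on the classes $(q,x,y)\in[k]\times\{\pm1\}^2$. An instance is indexed by signs $v_{q,s,a,j}$, with $s,j\in[n]$ and $a\in[B]$. There are $d'=kn^2B\gtrsim MS^2A$ signs. Unless the agent halts, an episode runs as follows.

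1. A sequence of $\lceil\log_2k\rceil$ two-state layers spells out $q$.
2. In each of $\log_2B$ further two-state layers, the state is a fair coin. Leaving layer $l=0,1,\dots$ costs $0$ or $2^l$ according to the coin. The remaining budget $r$ is thus uniform on $[B]$.
3. A uniformly random state $s\in[n]$ is reached. There, action $a\in[B]$ costs $a$ and works with probability $\lambda_a=(B+a)/(2B)$. If it does not work, it leads to an uninformative absorbing state. If it works, it leads to state $(j,\sigma)\in[n]\times\{\pm1\}$ with probability $(1+\kappa x\sigma v_{q,s,a,j})/(2n)$.
4. The next action names a sign $\hat x$. It leads to an absorbing state that displays $(x,y)$ if $\hat x=x$, and only $x$ otherwise.

All other costs are zero, and surplus actions are copies of existing ones. The construction fits in $S$ states and $H$ steps. Halting early only discards information, so we may assume that the output strategy does not do so.

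Fix a context $(q,r,s)$ and an action $a\le r$. Let $u_j\in[-1,1]$ be the average, over the two values of $\sigma$, of the mean of $\sigma\hat x$ after $(j,\sigma)$ is seen. Put $c=\frac1n\sum_jv_{q,s,a,j}u_j$. Given that the action works, $\hat x=x$ with probability $(1+\kappa c)/2$. The conditional accuracy is therefore at most
$$\tfrac14+\lambda_a\big(\tfrac12+\tfrac{\kappa c}4\big).$$

Consider the policy that takes $a=r$ and $\hat x=\sigma v_{q,s,r,j}$. It has $c=1$, and all its final posteriors are uniform on their supports. Sampling from the posterior thus attains the displayed bound, and
$$classify^*(\pi^*)\ge\tfrac14+\mathbb E[\lambda_r]\big(\tfrac12+\tfrac\kappa4\big).$$

Let $c_{q,r,s}$ be the value of $c$ for the output strategy and $a=r$, taking $u=0$ if that action is never used. Compared with the policy above, choosing $a=r$ loses at least $\kappa(1-c_{q,r,s})/8$. Choosing $a<r$ loses at least $1/(4B)\ge\kappa/4$, which is no smaller. The overall loss is therefore at least $\kappa(1-\bar c)/8$, where $\bar c$ is the average of the $c_{q,r,s}$. Equivalently, $\bar c$ is the average, over all $d'$ coordinates, of the sign times a $[-1,1]$-valued function of the learner's output.

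We finish with Assouad's argument (see Tsybakov, 2009). Draw the signs uniformly. Flipping one sign changes only the law of $\sigma$ in the episodes where its index $(q,s,a,j)$ occurs. Each occurrence contributes KL divergence $\kappa\ln\frac{1+\kappa}{1-\kappa}\le4\kappa^2$, even when the label is known. At most one index occurs per episode. By Pinsker's and Jensen's inequalities,
$$\mathbb E\,\bar c\le\sqrt{2\kappa^2K/d'} .$$
If $K\le d'/(8\kappa^2)$, then $\mathbb E\bar c\le1/2$. Since $\bar c\ge-1$, it follows that $\bar c<3/4$ with probability at least $1/7$. On some instance, the loss then exceeds $\kappa/32=\epsilon$ with probability at least $1/7>\delta$. Hence $K>d'/(8\kappa^2)=\Omega(MS^2A/\epsilon^2)$. □
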